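\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rrow}{r_{\mathrm{row}}}
\newcommand{\rcol}{r_{\mathrm{col}}}
\newcommand{\rdiag}{r_{\mathrm{diag}}}
\newcommand{\rbd}{r_{\mathrm{bd}}}
\newcommand{\cM}{\textup{(M)}}
\newcommand{\cH}{\textup{(B$_h$)}}
\newcommand{\cV}{\textup{(B$_v$)}}
\newcommand{\hh}{\mathbf h}
\newcommand{\vv}{\mathbf v}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{{\LARGE \textsf{Limits of finite-state simulation\\
for binary unilateral fields}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
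\maketitle

\begin{abstract}
We study the equilibrium field of a positive and ergodic two-point
unilateral kernel on two symbols. We prove that if its rows are
hidden Markov chains with finitely many states, or more generally
have a finite matrix product form, then they are ordinary Markov
chains. This happens exactly on two explicit hypersurfaces of
kernels. For every other such kernel, however close to an i.i.d.\
one, an exact sequential sampler of the boundary needs unbounded
memory, so the perfect simulation algorithm of De Santis and
Piccioni \cite{DP} has no finite-state substitute. We obtain the
corresponding classification for diagonals when no three of the
four transition probabilities coincide. As an application,
Marckert's matrix equations for the directed percolation gas have
no nontrivial finite solution when both parameters lie in $(0,1)$.
\end{abstract}

Mathematics Subject Classification 2020: Primary 60K35, 60G60;

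Secondary 65C05, 60G10.

Key words and phrases: Unilateral fields, Perfect simulation,
Hidden Markov chains, Matrix product measures.

\section{Introduction}

In this paper we ask how much memory is needed to simulate exactly
a stationary binary unilateral field. Let $E=\{0,1\}$. A two-point
kernel $K$ gives the probability $K(z|y,x)$ of the value $z$ at the
site $(i,j)$ when its {\it parents} $(i-1,j)$ and $(i,j-1)$ have
the values $y$ and $x$, respectively. We write
$$
p_{yx}=K(1|y,x),\qquad q_{yx}=1-p_{yx},
$$
and we call $K$ {\it positive} if $0<p_{yx}<1$ for all $y,x$. Once
boundary values are given on the two positive half-axes, the
quadrant is filled by drawing each site after its parents. Read
along successive diagonals, the field is a probabilistic cellular
automaton with two states and two neighbors.

Following \cite{DP}, we call $K$ {\it ergodic} if there is a
stationary field $X$, the {\it equilibrium field}, with the
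following property: for all boundary values, the law of a box of
fixed size converges to its law under $X$ as the box moves away
from both axes. We regard $X$ as a field on ${\mathbb Z}^2$. To
sample it on a box it is enough to sample initial segments of its
boundaries
$$
\hh=(X_{1,0},X_{2,0},\dots),\qquad \vv=(X_{0,1},X_{0,2},\dots).
$$

For special kernels this is easy. Pickard \cite{Pi} and Galbraith
and Walley \cite{GW} studied {\it Markovian} boundary laws, under
which $\hh$ and $\vv$ are Markov chains started from $X_{0,0}$ and
conditionally independent given this value. Earlier, Belyaev,
Gromak and Malyshev \cite{BGM} had determined when a diagonal can
be a stationary Markov chain of order one. The conditions that
appear are
\begin{align}
p_{00}\,p_{11}\,q_{01}\,q_{10}&=q_{00}\,q_{11}\,p_{01}\,p_{10},
\tag{M}\\
p_{00}\,q_{11}&=p_{10}\,q_{01},\tag{B$_h$}\\
p_{00}\,q_{11}&=p_{01}\,q_{10}.\tag{B$_v$}
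\end{align}
Under \cM\ rows, columns and diagonals are Markov chains. Under
\cH\ rows and diagonals are i.i.d., and under \cV\ columns and
diagonals are i.i.d. See \cite{MM} for these fields and \cite{CM}
for larger alphabets.

For the remaining kernels De Santis and Piccioni \cite{DP} proposed
perfect simulation. In the binary case their main theorem says that
if
\begin{equation}\label{minor}
\delta:=\min_{y,x}p_{yx}+\min_{y,x}q_{yx}\ \geq\ 1-p_c,
\end{equation}
where $p_c>1/2$ is the critical value of oriented site percolation,
then $K$ is ergodic and $X$ can be sampled exactly on any box. The
algorithm explores a percolation cluster behind the box, which is
finite but of unbounded size. Perfect simulation has since been
extended to wider classes of kernels \cite{BMM,MST,Be}.

There is a good deal of room between the two methods. A boundary
which is not a Markov chain of order one could be a chain of order
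ten, or a function of a chain with a thousand states. It could then
be generated in one pass, with a fixed amount of memory and of work
per site, which would improve on \cite{DP}. Our goal is to show that
for positive ergodic binary kernels this never happens.

We measure memory by a rank. Given two binary random sequences $Y$
and $Y'$, let $\rk(Y;Y')$ be the rank of the matrix
$P(Y\in C,\,Y'\in C')$, indexed by cylinder sets $C,C'$. It is at
most $N$ if $Y$ and $Y'$ are conditionally independent given a
variable with $N$ values. The {\it rank} of a stationary sequence
$(Y_i)_{i\in\mathbb Z}$ is $\rk((Y_i)_{i\leq0};(Y_i)_{i\geq1})$.
Markov chains of any order have finite rank. So do {\it hidden
Markov chains}, that is functions of finite Markov chains, and all
sequences whose cylinder probabilities have the form
$\lambda A_{x_1}\cdots A_{x_n}\gamma$ with finite matrices
$A_0,A_1$ and vectors $\lambda,\gamma$, whatever the signs of their
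entries \cite{Gi,He}. We denote by $\rrow$, $\rcol$ and $\rdiag$ the
ranks of $(X_{i,0})_i$, $(X_{0,i})_i$ and $(X_{i,-i})_i$, and we put
$\rbd=\rk(\vv;\hh)$.

Our main result, Theorem \ref{main}, is that for every positive
ergodic binary kernel
$$
\rrow\leq 2\ \hbox{ if \cM\ or \cH\ holds},\qquad
\rrow=\infty\ \hbox{ otherwise}.
$$
In particular, if both boundaries are hidden Markov chains, then the
boundary law is already Markovian. Theorem \ref{second} shows that,
when no three of the $p_{yx}$ coincide, $\rdiag$ is finite only
under \cM, \cH\ or \cV. It gives the same conclusion for $\rbd$ when
each of $p_{00},p_{11}$ differs from each of $p_{01},p_{10}$.
Outside the three hypersurfaces, the two boundaries of such a field
cannot be made conditionally independent by any variable with
finitely many values.

To our knowledge, the earlier necessary conditions for these fields
concern a fixed small order or a fixed small size of the matrices.
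For a fixed size the question can be attacked by a finite
computation; see \cite{HS} for a rank test of this kind for particle
systems. The closest work is that of Marckert \cite{Ma}, who looked
for a matrix product form for the kernel which encodes directed site
percolation. He reports that Markov chains of small order can be
excluded by computation, and he leaves open whether his matrix
equations have a finite solution. Mairesse and Marcovici \cite{MM}
ask for an explicit description of the columns under \cH, and show
in one example that they are not a Markov chain of order one. We
return to both questions in Section \ref{examples}.

The proofs work with the linear span of the conditional laws of a
half-line given the other half, a device from the theory of
functions of Markov chains \cite{Gi,He}. If this space has finite
dimension, mixing makes it irreducible. Comparing two neighboring
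lines of the field then produces subspaces which must be trivial or
complementary, whatever the dimension. Section \ref{spaces} sets up
these tools. Section \ref{diagonals} deals with diagonals, Section
\ref{rows} deals with rows and contains the two theorems, and
Section \ref{examples} presents some examples.

\section{Prediction spaces}\label{spaces}

In this section we introduce the spaces and operators used in the
proofs, and we recall the solvable cases. Until the end of Section
\ref{rows} the following is in force.

\begin{assumption}\label{assume}
The kernel $K$ on $E=\{0,1\}$ is positive and ergodic.
\end{assumption}

By a {\it stationary field with kernel $K$} we mean a translation
invariant field on ${\mathbb Z}^2$ in which the conditional law of
$X_{i,j}$, given all $X_{k,l}$ with $k<i$ or $l<j$, is
$K(\cdot|X_{i-1,j},X_{i,j-1})$. The equilibrium field is of this
kind. An event is {\it local} if it depends on finitely many sites.

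\begin{remark}\label{symm}
Exchanging the symbols $0$ and $1$ preserves Assumption
\ref{assume}, all the ranks, and each of the conditions \cM, \cH,
\cV. The transposed field $(X_{j,i})$ has the transposed kernel
$K(z|x,y)$. Transposition preserves Assumption \ref{assume}, \cM,
$\rdiag$ and $\rbd$. It exchanges rows with columns and \cH\ with
\cV.
\end{remark}

\begin{lemma}\label{mixing}
The equilibrium field is the only stationary field with kernel $K$.
Its rows and its diagonals are mixing sequences.
\end{lemma}
\begin{proof}
Uniqueness follows by conditioning on the boundary of a quadrant and
using dominated convergence. Let $C$ and $C'$ be local events, and
let $C'_n$ be the translate of $C'$ by $(n,0)$, or by $(n,-n)$. Fix
$k$, and take a quadrant which contains the sites of $C'_n$ at
distance at least $k$ from both its sides and which moves together
with $C'_n$. For large $n$ it contains no site of $C$. Conditioning
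on its complement gives
$$
|P(C\cap C'_n)-P(C)P(C')|\leq
{\mathbb E}\,\big|P(C'_n\,|\,\hbox{boundary of the quadrant})-P(C')\big|.
$$
The right hand side does not depend on $n$, and it tends to $0$ as
$k\to\infty$ by ergodicity and dominated convergence.
\end{proof}

Let $\mathcal M$ be the space of finite signed measures on one-sided
binary sequences, and let $m(\sigma)$ be the total mass of
$\sigma\in\mathcal M$. Limits in $\mathcal M$ are taken on
cylinders. A subspace of finite dimension is closed, and linear
forms on it are continuous. For $x\in E$ define
$$
(\partial_x\sigma)(B)=\sigma\{x_1=x,\ (x_2,x_3,\dots)\in B\},
\qquad A=\partial_0+\partial_1 .
$$
Thus $mA=m$, and $\sigma=0$ if and only if
$\partial_0\sigma=\partial_1\sigma=0$. We call a subspace
{\it invariant} if $\partial_0$ and $\partial_1$ map it into itself.

\begin{definition}
The \emph{prediction space} of a stationary binary sequence $(Y_i)$
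is the span $F$ of the measures $P(C;\,(Y_1,Y_2,\dots)\in\cdot)$,
where $C$ is a local event of $(Y_i)_{i\leq0}$.
\end{definition}

The dimension of $F$ is the rank of the sequence. If $\nu$ is the
law of $(Y_1,Y_2,\dots)$, then by stationarity $F$ is spanned by the
measures $\partial_{x_n}\cdots\partial_{x_1}\nu$. Hence $F$ is
invariant, $\partial_xF$ is spanned by the generators with
$C\subset\{Y_0=x\}$, and
\begin{equation}\label{sum}
F=\partial_0F+\partial_1F .
\end{equation}
The next fact is standard for matrix product measures; compare
\cite{FNW}.

\begin{lemma}\label{irred}
If the sequence is mixing and has finite rank, the only invariant
subspaces of $F$ are $\{0\}$ and $F$.
\end{lemma}
\begin{proof}
A nonzero measure is nonzero on some cylinder. Therefore a nonzero
invariant subspace contains some $\sigma$ with $m(\sigma)\neq0$. By
mixing $A^n\sigma\to m(\sigma)\nu$. So the subspace contains $\nu$,
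and with it all the measures
$\partial_{x_n}\cdots\partial_{x_1}\nu$.
\end{proof}

We now describe the passage from a row to the next one. For $y\in E$
let $\tau_y$ be the Markov operator on $\mathcal M$ which transforms
$(x_1,x_2,\dots)$ into $(z_1,z_2,\dots)$, where $z_0=y$ and each
$z_i$ is drawn from $K(\cdot|z_{i-1},x_i)$. Separating the first
step, we get
\begin{equation}\label{inter}
m\tau_y=m,\qquad \partial_z\tau_y=\tau_zL_{yz},\qquad
\hbox{where }\ L_{yz}=\sum_{x\in E}K(z|y,x)\,\partial_x .
\end{equation}
Notice that $L_{y0}+L_{y1}=A$. Put
$$
u_y=p_{y1}-p_{y0},\qquad \Delta_z=\det\big(K(z|y,x)\big)_{y,x\in E}.
$$
Then $\partial_0$ and $\partial_1$ are linear combinations of
$L_{y0}$ and $L_{y1}$ if $u_y\neq0$, and of $L_{0z}$ and $L_{1z}$ if
$\Delta_z\neq0$.

The operators $\tau_y$ also act on the space $\mathcal M_n$ of
signed measures on $E^n$, as the identity when $n=0$. The relations
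(\ref{inter}) remain true with
$\partial_x:\mathcal M_{n+1}\to\mathcal M_n$. On $\mathcal M_n$ both
$\tau_0$ and $\tau_1$ are stochastic matrices with positive entries.
By Doeblin's argument, a long product of them forgets the initial
law, uniformly in the choice of the factors.

\begin{lemma}\label{forget}
\textup{(a)} If $C$ is a local event of the half-plane $\{i\leq0\}$
and $\pi\in\mathcal M$ is any probability measure, then
$$
P(C;\,\hh\in\cdot)=\lim_{n\to\infty}
{\mathbb E}\big[1_C\,\tau_{X_{0,0}}\tau_{X_{0,-1}}\cdots
\tau_{X_{0,1-n}}\pi\big].
$$
\textup{(b)} Suppose $\rrow<\infty$. If $C$ is a local event of
$\{i\leq0,\ j\geq0\}$, then $P(C;\,\hh\in\cdot)$ belongs to the
prediction space of the rows. In particular $\rbd\leq\rrow$.
\end{lemma}
\begin{proof}
(a) Given the sites with $i\leq0$ or $j\leq-n$, the law of $\hh$ is
the displayed product of operators applied to the point mass at
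$(X_{i,-n})_{i\geq1}$. Replacing this point mass by $\pi$ changes
the probability of a given cylinder by $o(1)$, uniformly.

(b) Suppose that $C$ involves only the rows $0,\dots,k$, and
condition on the sites with $j\leq0$ or $i\leq-n$. The columns
$(X_{i,j})_{1\leq j\leq k}$, for $-n\leq i\leq0$, then form an
inhomogeneous Markov chain on $E^k$. Its transition probabilities
are determined by $X_{1-n,0},\dots,X_{0,0}$ and are bounded below by
a positive constant. Hence the conditional probability of $C$
differs by $o(1)$, uniformly, from a function $f_n$ of these
variables. Thus $P(C;\,\hh\in\cdot)$ is the limit of the measures
${\mathbb E}[f_n;\,\hh\in\cdot]$, which lie in the prediction space.
\end{proof}

\begin{lemma}\label{invert}
If $u_0u_1\neq0$, then $\tau_0$ and $\tau_1$ are invertible on every
$\mathcal M_n$. If each of $p_{00},p_{11}$ differs from each of
$p_{01},p_{10}$, then $\rbd=\rdiag$.
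\end{lemma}
\begin{proof}
Suppose that both operators are invertible on $\mathcal M_n$, and
let $\sigma\in\mathcal M_{n+1}$ satisfy $\tau_y\sigma=0$. By
(\ref{inter}) we have $L_{y0}\sigma=L_{y1}\sigma=0$, so $\sigma=0$.
The first claim follows by induction.

The hypothesis of the second claim says that $u_0u_1\neq0$ both for
$K$ and for its transpose. The row $X_{1,0},\dots,X_{n,0}$ is
generated from the diagonal $X_{1,0},X_{2,-1},\dots,X_{n,1-n}$ by
filling the triangle between them. Let $S_n$ be the corresponding
operator on $\mathcal M_n$. It keeps the first letter, and
$\partial_yS_n=\tau_yS_{n-1}\partial_y$. So $S_n$ is invertible, by
induction. In the same way $X_{0,1},\dots,X_{0,n}$ is generated from
$X_{0,1},X_{-1,2},\dots,X_{1-n,n}$ by an invertible operator. The
two triangles are filled independently, given the diagonal $i+j=1$.
Hence the matrix of joint probabilities of the first $n$ letters of
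$\vv$ and $\hh$ has the same rank as that of the first $n$ letters
of the two halves of this diagonal. Now let $n\to\infty$.
\end{proof}

We end the section with the solvable cases. They are known
\cite{BGM,Pi,MM}, and we include the short proof for completeness.

\begin{lemma}\label{solv}
Under \cH, the sequence $\hh$ is i.i.d.\ and independent of the
half-plane $\{i\leq0\}$; in particular rows and diagonals are i.i.d.
Under \cM, rows, columns and diagonals are Markov chains and the
boundary law is Markovian.
\end{lemma}
\begin{proof}
Condition \cH\ is equivalent to the existence of $\rho\in(0,1)$ with
\begin{equation}\label{bern}
(1-\rho)\,p_{y0}+\rho\,p_{y1}=\rho,\qquad y=0,1 .
\end{equation}
By (\ref{inter}) and induction on the length of a cylinder, the
Bernoulli product measure with parameter $\rho$ is then fixed by
$\tau_0$ and $\tau_1$. Take it as $\pi$ in Lemma \ref{forget}(a).

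Condition \cM\ says that $p_{yx}/q_{yx}=\theta a^yb^x$ for some
positive $\theta,a,b$. For $\rho\in(0,1)$ let $P_e$ and $P_s$ be the
positive stochastic matrices on $E$ which have invariant law
$(1-\rho,\rho)$ and whose cross ratios
$P(0,0)P(1,1)/(P(0,1)P(1,0))$ are $a$ and $b$, respectively. In
terms of $t=(1-\rho)P(0,1)$ the cross ratio is
$(1-\rho-t)(\rho-t)/t^2$, so these matrices exist, are unique and
depend continuously on $\rho$. They commute, being stochastic
$2\times2$ matrices with a common invariant law. Moreover
$$
\frac{P_e(y,1)P_s(1,x)}{P_e(y,0)P_s(0,x)}=\theta(\rho)\,a^yb^x
$$
for a continuous function $\theta(\rho)$. The choice $y=x=0$ shows
that $\theta(\rho)\to0$ as $\rho\to0$, and $y=x=1$ shows that
$\theta(\rho)\to\infty$ as $\rho\to1$. For $\rho$ such that
$\theta(\rho)=\theta$ we obtain
\begin{equation}\label{flip}
(P_sP_e)(y,x)\,K(z|y,x)=P_e(y,z)\,P_s(z,x).
\end{equation}
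On a path made of east and south steps, consider the Markov chain
with marginals $(1-\rho,\rho)$ which uses $P_e$ on east steps and
$P_s$ on south steps. By (\ref{flip}), generating a site from its
two parents on the path transforms this law into the corresponding
law on the path through the new site. Starting from the zigzag
between two adjacent diagonals, this defines a stationary field with
kernel $K$ which has the above law on every such path. By Lemma
\ref{mixing} it is $X$.
\end{proof}

\section{Diagonals of finite rank}\label{diagonals}

In this section we show that, if $u_0u_1\neq0$, finite rank passes
from the diagonals to the rows or to the columns. We also dispose of
the kernels with $\Delta_0\Delta_1=0$, to which the argument of the
next section does not apply.

Write $d_i=X_{i,-i}$ and $d'_i=X_{i,1-i}$, so that $d'_i$ is drawn
from $K(\cdot|d_{i-1},d_i)$. Suppose that $\rdiag=D<\infty$, and let
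$F$ be the common prediction space of these two sequences. We
identify a measure $\eta$ on sequences $(x_0,x_1,\dots)$ with the
pair $(\eta_0,\eta_1)=(\partial_0\eta,\partial_1\eta)$. For an event
$C$ put
$$
\eta^C=P(C;\,(d_0,d_1,\dots)\in\cdot).
$$
When $C$ ranges over the local events of $(d_i)_{i\leq0}$, these
measures span
$$
W=\partial_0F\times\partial_1F .
$$
When $C$ ranges over the local events of $(d'_i)_{i\leq0}$, they
span a space which we call $R$. The conditional probability of such
an event, given $(d_i)$, depends on finitely many $d_i$ with
$i\leq0$. Therefore $R\subset W$.

Let $T$ be the Markov operator which generates $(d'_1,d'_2,\dots)$
from $(d_0,d_1,\dots)$, and define
$$
(B_z\eta)_x=\partial_x\sum_{y\in E}K(z|y,x)\,\eta_y .
$$
Then $B_z\eta^C=P(C,\,d'_1=z;\,(d_1,d_2,\dots)\in\cdot)$. From the
definitions and stationarity,
\begin{equation}\label{diagrel}
\partial_zT=TB_z,\qquad TR=F,\qquad R=B_0R+B_1R .
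\end{equation}
We write $R^t$ and $W^t$ for the same spaces built from the
transposed field.

\begin{lemma}\label{transfer}
\textup{(a)} If $\dim R=D$, then $\rcol\leq D$.

\noindent\textup{(b)} If $R=W$, then $\dim R^t=D$, and consequently
$\rrow\leq D$.
\end{lemma}
\begin{proof}
(a) By (\ref{diagrel}) the map $T:R\to F$ is bijective, so
$\Gamma_x=\partial_xT^{-1}$ is an operator on $F$. Let $C$ be a
local event of the wedge $\{i\leq0,\ i+j\geq1\}$, and put
$\sigma^C=P(C;\,(d'_1,d'_2,\dots)\in\cdot)$. Given the sites with
$i+j\leq1$, the conditional probability of $C$ is a function of
finitely many $d'_i$ with $i\leq0$. Hence $\eta^C\in R$ and
$T\eta^C=\sigma^C$. It follows that
$$
\Gamma_x\sigma^C=P(C,\,X_{0,0}=x;\,(d_1,d_2,\dots)\in\cdot)
=\sigma^{C'},
$$
where $C'$ is the translate of $C\cap\{X_{0,0}=x\}$ by $(0,1)$. This
is again a local event of the wedge, so we can iterate and get
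$$
P(C,\,X_{0,0}=x_1,\dots,X_{0,1-n}=x_n)
=m(\Gamma_{x_n}\cdots\Gamma_{x_1}\sigma^C).
$$
The right hand side is linear in $\sigma^C\in F$, and the wedge
contains all the sites $(0,j)$ with $j\geq1$. Thus $\rcol\leq D$.

(b) Transposition replaces $d_i$ by $d_{-i}$ and $d'_i$ by
$d'_{1-i}$. Therefore
$$
\dim R^t=\rk\big((d_i)_{i\leq0};(d'_i)_{i\geq1}\big)=\dim TW ,
$$
which equals $D$ if $R=W$. Now apply (a) to the transposed field.
\end{proof}

Let $\widetilde R\subset F\times F$ be the span of the pairs
\begin{equation}\label{gens}
\Big(\sum_{y}K(z|y,0)\,\eta_y,\ \sum_{y}K(z|y,1)\,\eta_y\Big),
\qquad \eta\in R,\ z\in E .
\end{equation}
By (\ref{diagrel}),
\begin{equation}\label{Rtilde}
R=\{(\partial_0\xi_0,\partial_1\xi_1):(\xi_0,\xi_1)\in\widetilde R\},
\qquad D\leq\dim R\leq\dim\widetilde R .
\end{equation}
For a function $f$ on $E$ and $w\in F$ we write
$f\otimes w=(f(0)w,f(1)w)$, and we denote the constant function $1$
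by $\mathbf 1$.

\begin{lemma}\label{dicho}
If $u_0u_1\neq0$, then $\dim\widetilde R=\dim R=D$ or $R=W$.
\end{lemma}
\begin{proof}
Let $I$ be the space of those $w\in F$ for which both $(w,0)$ and
$(0,w)$ lie in $\widetilde R$. If $w\in I$, then $(\partial_0w,0)$
and $(0,\partial_1w)$ lie in $R$. By (\ref{gens}) we get
$K(z|y,\cdot)\otimes\partial_yw\in\widetilde R$ for all $y,z$. Since
$u_y\neq0$, the functions $K(0|y,\cdot)$ and $K(1|y,\cdot)$ are
linearly independent, so $\partial_yw\in I$. Thus $I$ is invariant.
If $I\neq\{0\}$, then $I=F$ by Lemma \ref{irred}, and $R=W$ by
(\ref{Rtilde}).

It remains to prove that $\dim\widetilde R>D$ implies $I\neq\{0\}$.
Choose $(\lambda_0,\lambda_1)\neq(0,0)$ with
$\sum_x\lambda_x(p_{1x}-p_{0x})=0$. Then $\sum_x\lambda_xK(z|y,x)$
does not depend on $y$. So for each $\xi\in\widetilde R$ there is
$\eta\in R$ with $\lambda_0\xi_0+\lambda_1\xi_1=\eta_0+\eta_1$.
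Summing (\ref{gens}) over $z$, we conclude that
$$
\mathbf 1\otimes(\lambda_0\xi_0+\lambda_1\xi_1)\in\widetilde R
\qquad\hbox{for all }\xi\in\widetilde R .
$$
Take a nonconstant $f$ with $\lambda_0f(0)+\lambda_1f(1)\neq0$. The
space $f\otimes F$ has codimension $D$ in $F\times F$. So if
$\dim\widetilde R>D$, there is $w\neq0$ with
$f\otimes w\in\widetilde R$. Then also
$\mathbf 1\otimes w\in\widetilde R$, and hence $w\in I$.
\end{proof}

\begin{proposition}\label{product}
If $\Delta_0\Delta_1=0$ and \cM\ fails, then $\rdiag=\rrow=\infty$.
\end{proposition}
\begin{proof}
After exchanging the symbols if necessary, $\Delta_1=0$. This means
that $p_{yx}=\alpha(y)\beta(x)$ with positive functions $\alpha$ and
$\beta$. Neither is constant, because a kernel which ignores one
parent satisfies \cM. So $u_0u_1\neq0$ for $K$ and for its
transpose. By Lemmas \ref{forget}(b) and \ref{invert}, it suffices
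to derive a contradiction from $\rdiag=D<\infty$.

Suppose first that $R=W$ and $R^t=W^t$. Lemma \ref{transfer}(b),
applied to the transposed field, gives $\dim W=\dim R=D$. Hence the
sum (\ref{sum}) is direct and $T:W\to F$ is bijective. If $\eta\in W$
and $B_1\eta=0$, then $\alpha(0)\eta_0+\alpha(1)\eta_1=0$, which
forces $\eta=0$. So $\partial_1=TB_1T^{-1}$ is invertible on $F$,
and then $\partial_0F=\{0\}$. This is impossible, since
$P(d_1=0)>0$.

In the remaining case, by Lemma \ref{dicho} and after a
transposition if necessary, $\dim\widetilde R=\dim R=D$. Define
\begin{align*}
s\eta&=\eta_0+\eta_1,& \iota w&=(\partial_0w,\,\partial_1w),\\
s'\eta&=\alpha(0)\eta_0+\alpha(1)\eta_1,&
\iota'w&=(\beta(0)\partial_0w,\,\beta(1)\partial_1w),
\end{align*}
so that $B_0+B_1=\iota s$ and $B_1=\iota's'$. Let $U=sR$ and
$U'=s'R$. Then
$\widetilde R=(\mathbf 1\otimes U)\oplus(\beta\otimes U')$, whence
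$\dim U+\dim U'=D$. Moreover $\iota U\subset R$ and
$\iota'U'\subset R$. We apply $s$ and $s'$ to these two inclusions.
With the notation $\partial[f]=f(0)\partial_0+f(1)\partial_1$, the
result is
$$
AU\subset U,\qquad \partial[\alpha]U\subset U',\qquad
\partial[\beta]U'\subset U,\qquad \partial[\alpha\beta]U'\subset U'.
$$
Both pairs $\mathbf 1,\alpha$ and $\beta,\alpha\beta$ are linearly
independent, so $U+U'$ is invariant. By Lemma \ref{irred} and the
count of dimensions, $F=U\oplus U'$.

Since $T:R\to F$ is bijective, (\ref{diagrel}) and the cyclic
property of the trace give, for all $n\geq1$,
\begin{align}
\tr(A^n|_F)&=\tr((\iota s)^n|_R)=\tr(A^n|_U),\label{tr1}\\
\tr(\partial_1^n|_F)&=\tr((\iota's')^n|_R)
=\tr(\partial[\alpha\beta]^n|_{U'}).\label{tr2}
\end{align}
By (\ref{tr1}) the operator induced by $A$ on $F/U$ is nilpotent.
Write $\alpha\beta=a\mathbf 1+b\beta$ with real $a,b$. For $w\in U'$
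we have $\partial[\alpha\beta]w-aAw=b\,\partial[\beta]w\in U$. Thus,
under the isomorphism $U'\simeq F/U$, the operator
$\partial[\alpha\beta]$ becomes $aA$, and so it is nilpotent. By
(\ref{tr2}), $\partial_1$ is nilpotent on $F$. This contradicts
$P(d_1=\dots=d_n=1)\geq(\min p_{yx})^n>0$.
\end{proof}

\section{Rows of finite rank and the classification}\label{rows}

In this section $F$ denotes the prediction space of the rows, and
$\nu$ denotes the law of $\hh$. In the next three lemmas we suppose
that
\begin{equation}\label{standing}
\rrow<\infty,\qquad \Delta_0\Delta_1\neq0,\qquad
\hbox{\cM\ fails}.
\end{equation}
We first show that $\tau_0$ and $\tau_1$ act on $F$. Then we show
that one of them is invertible there, and finally that this forces
$F$ to have dimension one.

\begin{lemma}\label{step1}
Under \textup{(\ref{standing})}, $\tau_yF=\partial_yF$ for $y=0,1$.
\end{lemma}
\begin{proof}
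Let $G_y$ be the span of the measures
$P(C,\,X_{0,1}=y;\,\hh\in\cdot)$, where $C$ is a local event of
$(X_{i,1})_{i<0}$. This space contains a measure of positive mass,
and $G_y\subset F$ by Lemma \ref{forget}(b). Applying $\tau_y$ to a
generator replaces $\hh$ by $(X_{i,1})_{i\geq1}$. Applying $L_{yz}$
adds the requirement $X_{1,1}=z$ and removes the first letter of
$\hh$. By vertical and horizontal stationarity, respectively,
\begin{equation}\label{G}
\tau_yG_y=\partial_yF,\qquad L_{yz}G_y\subset G_z .
\end{equation}
So it is enough to prove that $G_0\cap G_1=F$.

If $\sigma\in G_0\cap G_1$, then $L_{0z}\sigma$ and $L_{1z}\sigma$
both lie in $G_z$. Since $\Delta_z\neq0$, so do $\partial_0\sigma$
and $\partial_1\sigma$. This holds for both values of $z$, hence
$G_0\cap G_1$ is invariant. By Lemma \ref{irred} we only have to
exclude that $G_0\cap G_1=\{0\}$. Suppose that this is the case.

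If $u_y=0$, then $L_{y0}$ and $L_{y1}$ are nonzero multiples of $A$,
so $AG_y\subset G_0\cap G_1=\{0\}$. This is impossible, because $A$
preserves mass. Hence $u_0u_1\neq0$. By (\ref{G}) the space
$G_0+G_1$ is then invariant, and so $F=G_0\oplus G_1$. As
$\dim\partial_yF\leq\dim G_y$, the sum (\ref{sum}) is direct as
well.

Let $\Pi$ be the projection of $F$ onto $\partial_1F$ along
$\partial_0F$, and let $Q$ be the projection onto $G_1$ along $G_0$.
On $F$ we have $\partial_1=\Pi A$ and $\partial_0=(1-\Pi)A$.
Therefore $A$ is injective on $F$, and $F=AG_0\oplus AG_1$. Take
$w=A\sigma$ with $\sigma\in G_y$. By (\ref{G}), the components of
$w$ in $G_0$ and $G_1$ are $L_{y0}\sigma$ and $L_{y1}\sigma$. Hence
\begin{equation}\label{Qw}
Qw=L_{y1}\sigma=p_{y0}\,w+u_y\,\Pi w .
\end{equation}
Applying $\Pi$ and $Q$ to (\ref{Qw}) gives $\Pi Qw=p_{y1}\Pi w$ and
$Q\Pi w=(q_{y0}/u_y)\,Qw$. Consequently
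$$
(\Pi-Q)^2w=q_{y1}\Pi w-\frac{q_{y1}}{u_y}\,Qw=\gamma_y\,w,
\qquad \gamma_y=-\frac{p_{y0}\,q_{y1}}{u_y}.
$$
Now $1/\gamma_y=1-p_{y1}q_{y0}/(p_{y0}q_{y1})$, so the equality
$\gamma_0=\gamma_1$ is exactly \cM. Since \cM\ fails, $AG_0$ and
$AG_1$ are the two eigenspaces of $(\Pi-Q)^2$. We use the classical
fact that the square of the difference of two projections commutes
with both of them. It shows that $\Pi$ preserves the nonzero space
$AG_0$, which thus contains some $w\neq0$ with $\Pi w=xw$,
$x\in\{0,1\}$. By (\ref{Qw}) we get $Qw=p_{0x}w$. This is a
contradiction, because a projection has no eigenvalue in $(0,1)$.
\end{proof}

\begin{lemma}\label{step2}
Under \textup{(\ref{standing})}, if $u_1\neq0$ then $\tau_1$ and
$\partial_1$ are invertible on $F$.
\end{lemma}
\begin{proof}
By Lemma \ref{step1} it suffices to show that $\tau_1$ is injective
on $F$. If $u_0\neq0$ this follows from Lemma \ref{invert}. So let
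$p_{00}=p_{01}=c$. For $t\in[0,1]$ put $\tau_t=(1-t)\tau_0+t\tau_1$.
By (\ref{inter}),
\begin{equation}\label{regen}
\partial_0\tau_0=(1-c)\,\tau_0A,\qquad
\partial_1\tau_0=c\,\tau_1A,\qquad A\tau_0=\tau_cA .
\end{equation}
Let $F_n\subset\mathcal M_n$ consist of the marginals of the
elements of $F$ on the first $n$ letters. By Lemma \ref{step1},
$\partial_zF_{n+1}=\tau_zF_n\subset F_n$. We prove by induction on
$n$ the two statements
\begin{enumerate}
\item[(a$_n$)] $\tau_t$ is injective on $F_n$ for every $t\in(0,1]$;
\item[(b$_n$)] $\tau_0$ is injective on $\tau_0F_n$.
\end{enumerate}
They are trivial for $n=0$. Assume them for $n$, and let
$\sigma\in F_{n+1}$.

Suppose that $\tau_t\sigma=0$ with $t\in(0,1]$. Put
$a_x=(1-t)c+tp_{1x}$ and $L=a_0\partial_0+a_1\partial_1$. The
numbers $a_0$ and $a_1$ are positive and distinct. By (\ref{inter})
we have $\tau_1L\sigma=0$ and $\tau_0(A-L)\sigma=0$. By (a$_n$) the
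first equation gives $\partial_1\sigma=-(a_0/a_1)\partial_0\sigma$.
The second then reads $(1-a_0/a_1)\,\tau_0\partial_0\sigma=0$. Since
$\partial_0\sigma\in\tau_0F_n$, (b$_n$) gives $\partial_0\sigma=0$.
Hence $\sigma=0$, which proves (a$_{n+1}$).

Suppose next that $\tau_0^2\sigma=0$. By (\ref{regen}),
$0=\partial_1\tau_0^2\sigma=c\,\tau_1\tau_cA\sigma$. So $A\sigma=0$
by (a$_n$), and $\tau_0\sigma=0$ by (\ref{regen}) again. This proves
(b$_{n+1}$). Finally, $\tau_1$ is injective on $F$ because it is
injective on every $F_n$.
\end{proof}

\begin{lemma}\label{step3}
Under \textup{(\ref{standing})}, condition \cH\ holds.
\end{lemma}
\begin{proof}
Since \cM\ fails, $u_0$ and $u_1$ are not both zero. After
exchanging the symbols if necessary we have $u_1\neq0$, so
$\partial_1$ is invertible on $F$. Let $\Psi$ be the space of linear
forms $\psi$ on $F$ such that $\psi\partial_0$ and $\psi\partial_1$
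are both multiples of $m$. The condition on $\psi\partial_1$ shows
that $\dim\Psi\leq1$.

The nonzero form $\omega=m\,\partial_1^{-1}\tau_1$ satisfies, by
(\ref{inter}),
$$
\omega L_{y1}=m\,\partial_1^{-1}\partial_1\tau_y=m,\qquad y=0,1 .
$$
Since $\Delta_1\neq0$, it belongs to $\Psi$, and hence spans it.
Next, $\omega\tau_zL_{yz}=\omega\partial_z\tau_y$ is a multiple of
$m$ for both values of $y$. Since $\Delta_z\neq0$, we get
$\omega\tau_z\in\Psi$. Thus there are numbers $s_0,s_1$ with
\begin{equation}\label{eigen}
\omega\tau_z=s_z\,\omega,\qquad z=0,1 .
\end{equation}

By Doeblin's argument there is a probability measure $\pi$ such that
$\tau_1\pi=\pi$ and $\tau_1^n\sigma\to m(\sigma)\pi$ for all
$\sigma$. It lies in $F$, being the limit of $\tau_1^n\nu$. Suppose
that $\omega(\pi)=0$. Then (\ref{eigen}) shows that $\omega$
vanishes on all the measures $\tau_{y_1}\cdots\tau_{y_n}\pi$. By
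Lemma \ref{forget}(a) it vanishes on all the generators of $F$,
which is absurd. So $\omega(\pi)\neq0$. Then $s_1=1$, and
$$
\omega=\lim_{n\to\infty}\omega\tau_1^n=\omega(\pi)\,m .
$$

We have shown that $m\in\Psi$. Since $mA=m$, this means that
$m\partial_1=\rho\,m$ and $m\partial_0=(1-\rho)\,m$ on $F$, where
$\rho=P(X_{1,0}=1)\in(0,1)$. So every element of $F$ is a multiple
of the Bernoulli product measure with parameter $\rho$, which must
be $\nu$. In particular $\tau_y\nu=\nu$ for $y=0,1$. The law of the
first letter now gives (\ref{bern}), that is \cH.
\end{proof}

We can now put the pieces together.

\begin{theorem}\label{main}
Let $K$ be a positive ergodic kernel on $\{0,1\}$. For its
equilibrium field the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] the rows have finite rank;
\item[\textup{(ii)}] the rows are Markov chains of order one;
\item[\textup{(iii)}] $K$ satisfies \cM\ or \cH.
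\end{enumerate}
The same holds for the columns, with \cV\ in place of \cH. If both
$\hh$ and $\vv$ are hidden Markov chains, then the boundary law is
Markovian.
\end{theorem}
\begin{proof}
Lemma \ref{solv} shows that (iii) implies (ii), and (ii) implies
$\rrow\leq2$. Suppose that (i) holds and \cM\ fails. Proposition
\ref{product} gives $\Delta_0\Delta_1\neq0$, and Lemma \ref{step3}
gives \cH. The claim on columns follows by transposition. If rows
and columns both have finite rank, then either \cM\ holds, or both
\cH\ and \cV\ hold. In the first case the boundary law is Markovian
by Lemma \ref{solv}. In the second case the same lemma and its
transpose show that all the boundary variables, including $X_{0,0}$,
are i.i.d.
\end{proof}

We turn to the meaning of the theorem for simulation. A
{\it sequential sampler with $N$ states} keeps an internal state in
a set of size $N$. At each step it draws the next letter and the
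next state from a law which may depend on the current state, on the
number of the step and on the total length required. No restriction
is placed on how these laws are computed. Let $N(n)$ be the least
number of states with which $(X_{1,0},\dots,X_{n,0})$ can be sampled
exactly.

\begin{corollary}\label{memory}
Let $K$ be a positive ergodic kernel on $\{0,1\}$ which satisfies
neither \cM\ nor \cH. Then $N(n)\to\infty$. Moreover, there are no
constants $k$ and $r$ such that $X$ can be sampled exactly on every
box from independent variables attached to the sites of
${\mathbb Z}^2$, each with at most $k$ values, in such a way that
each $X_{i,j}$ depends only on the variables within distance $r$ of
$(i,j)$.
\end{corollary}
\begin{proof}
By Theorem \ref{main}, the rank of the matrix of joint probabilities
of $(X_{1,0},\dots,X_{l,0})$ and $(X_{l+1,0},\dots,X_{2l,0})$ tends
to infinity with $l$. For a sequential sampler of length $n\geq2l$,
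the two words are conditionally independent given the state after
$l$ steps. So this rank is at most $N(n)$. For a sampler of the
second kind they are conditionally independent given the at most
$(2r+1)^2$ variables which they share, and the rank would be
bounded.
\end{proof}

In the algorithm of \cite{DP} for binary fields, the auxiliary
variables of a site act only through a random map from $E^2$ to $E$,
which takes at most $16$ values. Thus, for the kernels of Corollary
\ref{memory}, no modification of that algorithm which uses such
variables can have a deterministic bound on its range.

\begin{theorem}\label{second}
Let $K$ be a positive ergodic kernel on $\{0,1\}$.

\noindent\textup{(a)} Suppose that no three of the four numbers
$p_{yx}$ coincide. Then the diagonals of the equilibrium field have
finite rank if and only if one of \cM, \cH, \cV\ holds, and in that
case they are Markov chains of order one.

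\noindent\textup{(b)} Suppose that each of $p_{00},p_{11}$ differs
from each of $p_{01},p_{10}$. Then $\rbd\leq2$ if one of \cM, \cH,
\cV\ holds, and $\rbd=\infty$ otherwise.
\end{theorem}
\begin{proof}
(a) Under any of the three conditions the diagonals are Markov
chains, by Lemma \ref{solv} and transposition. For the converse,
notice that if $p_{y0}=p_{y1}$ for some $y$ and $p_{0x}=p_{1x}$ for
some $x$, then three of the four numbers coincide. So we may assume,
after a transposition, that $u_0u_1\neq0$. If $\rdiag<\infty$,
Lemmas \ref{dicho} and \ref{transfer} show that the columns or the
rows have finite rank, and Theorem \ref{main} applies.

(b) The hypothesis implies that of (a), and $\rbd=\rdiag$ by Lemma
\ref{invert}.
\end{proof}

We close the section with the limits of these results. The argument
gives no rate of growth for $N(n)$. It concerns exact simulation
only, and says nothing against approximation by hidden Markov
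chains. Finally, when exactly three of the $p_{yx}$ coincide,
Theorem \ref{main} settles rows and columns, but Lemma \ref{dicho}
is not available and we do not know whether the diagonals always
have infinite rank.

\section{Examples}\label{examples}

\noindent{\bf Example 1.} For $0<\varepsilon\leq1/4$ let
$$
p_{yx}=\tfrac13+\varepsilon\,(y+x-1).
$$
Here $\delta=1-2\varepsilon$, so (\ref{minor}) holds and $K$ is
ergodic. The two sides of \cM\ are $\frac49(\frac19-\varepsilon^2)$
and $\frac19(\frac49-\varepsilon^2)$, which differ. In \cH\ and \cV\
the left hand side is smaller than the right hand side, which is
$\frac29$. By Theorems \ref{main} and \ref{second},
$$
\rrow=\rcol=\rdiag=\rbd=\infty .
$$
Hence no strengthening of (\ref{minor}) of the form
$\delta\geq\delta_1$, with $\delta_1<1$, can guarantee a sequential
sampler with a bounded number of states.

\medskip
\noindent{\bf Example 2.} For $0<\varepsilon\leq1/4$ let
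$$
p_{00}=p_{01}=\tfrac12,\qquad p_{10}=\tfrac12-\varepsilon,\qquad
p_{11}=\tfrac12+\varepsilon .
$$
Again (\ref{minor}) holds. This kernel satisfies \cH, but neither
\cV\ nor \cM. Its rows and diagonals are therefore sequences of fair
coins, while its columns have infinite rank. The columns under \cH\
are the lines whose explicit description is asked for in
\cite[Section 3.3]{MM}. For positive ergodic kernels, Theorem
\ref{main} shows that no description by finite matrices exists
unless \cV\ or \cM\ holds too.

\medskip
\noindent{\bf Example 3.} For $a,b\in(0,1)$ let
\begin{equation}\label{gas}
p_{yx}=a\,yx+(1-a)\,b .
\end{equation}
A site takes the minimum of its parents with probability $a$, and
otherwise it tosses a coin with parameter $b$. This is the ``gas of
type 2'' of \cite{Ma}. For small $a$ its density gives the
generating function of directed animals by area and perimeter. We
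have $\delta=1-a$, so $K$ is ergodic for $a\leq p_c$ by \cite{DP}.
In fact it is ergodic for all $a<1$. By \cite[Theorem 3.10]{MST}, an
automaton with a spreading symbol (here $0$), perturbed by
memoryless noise which can produce that symbol, converges to
equilibrium uniformly in the initial diagonal. This suffices,
because a box far from both axes is generated by many steps of the
automaton from a diagonal segment inside the quadrant.

Since $p_{00}=p_{01}=p_{10}\neq p_{11}$, none of \cM, \cH, \cV\
holds. So rows and columns have infinite rank. Theorem \ref{second}
does not apply, but the result on rows is enough to settle the
system (14) of \cite{Ma}. That system asks for square matrices
$V^0,V^1,H^0,H^1$ such that
\begin{equation}\label{marckert}
V^0H^1=V^1H^0=0,\qquad
V^zH^z=\sum_{y,x\in E}K(z|y,x)\,H^yV^x,\quad z\in E .
\end{equation}
A solution is called nontrivial there if $1$ is an eigenvalue of
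$V^0H^0+V^1H^1$.

\begin{theorem}\label{nomatrix}
Let $K$ be a positive ergodic kernel on $\{0,1\}$ which satisfies
neither \cM\ nor \cH, for instance \textup{(\ref{gas})} with
$a,b\in(0,1)$. Then $V^0H^0+V^1H^1$ is nilpotent for every solution
of \textup{(\ref{marckert})} in complex matrices of finite size.
\end{theorem}
\begin{proof}
Let $N$ be the size of the matrices, and put $J^x=V^xH^x$,
$J=J^0+J^1$ and $H=H^0+H^1$. If $J$ is not nilpotent, then
$\tr J^n\neq0$ for infinitely many $n$. For such $n$ consider the
stationary field with kernel $K$ on the cylinder
${\mathbb Z}^2/(n,-n){\mathbb Z}$. Its diagonals form a Markov chain
on $E^n$ with positive transition probabilities. By
\cite[Lemma 8]{Ma}, the equations (\ref{marckert}) imply that
$\tr(J^{x_1}\cdots J^{x_n})$ is an invariant vector of this chain.
Its total mass is $\tr J^n$, so after division by $\tr J^n$ it is
the law of a diagonal.

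Expanding each $J^{z_i}$ by (\ref{marckert}), we find
$$
V^{x_1}J^{z_2}\cdots J^{z_k}H=\sum_{x_2,\dots,x_k}
J^{x_1}\cdots J^{x_k}\prod_{i=2}^kK(z_i|x_{i-1},x_i).
$$
We use this identity repeatedly to fill the triangle above $k\leq n$
consecutive sites of a diagonal. The first sites of its successive
diagonals form a segment of a row, and the probability that they
carry the word $w_1\cdots w_k$ is
$$
\tr\big(V^{w_1}\cdots V^{w_k}\,H^kJ^{n-k}\big)\big/\tr J^n ,
$$
where $H^k$ and $J^{n-k}$ are powers of $H$ and $J$. For $k=2l$,
regard these probabilities as a matrix indexed by the two halves of
the word. It has rank at most $N^2$. As $n\to\infty$, every local
limit of the fields on the cylinders is a stationary field with
kernel $K$, and so equals $X$ by Lemma \ref{mixing}. An upper bound
on the rank passes to the limit. Hence $\rrow\leq N^2$, contrary to
Theorem \ref{main}.
\end{proof}

\noindent{\bf Example 4.} The implication from (i) to (ii) in
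Theorem \ref{main} does not extend to all finite alphabets. Let each
site carry three bits $(\xi,\eta,\zeta)$, and fix
$0<\varepsilon<1/2$. Given the parents, the three bits at $(i,j)$
are independent, and they equal $1$ with respective probabilities
$$
\tfrac12,\qquad \tfrac12+\varepsilon\,\xi_{i-1,j},\qquad
\tfrac12+\varepsilon\,\xi_{i,j-1}\,\eta_{i,j-1}.
$$
This kernel is positive. It is ergodic, because the boundary has no
influence beyond distance two. In equilibrium the rows of
$(\xi,\eta)$ are independent Markov chains. A row of the whole
field, together with the pairs $(\xi,\eta)$ of the row below it, is
a finite Markov chain. So the rows are hidden Markov chains.

Along a row, the sequence $\zeta$ is independent of the sequence
$(\xi,\eta)$. If the row were a Markov chain of order one, the same
would therefore be true of $\zeta$. But the covariance of $\zeta$ is
$\varepsilon^3\,{\mathbb E}\eta/8>0$ at distance one and zero at
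distance two, which is impossible for a stationary Markov chain with
two states.

\begin{thebibliography}{99}

\bibitem{BGM}
Y. Belyaev, Y. Gromak, V. Malyshev, Invariant random Boolean fields
(in Russian). {\it Mat. Zametki} {\bf 6}: 555--566 (1969).

\bibitem{Be}
J. B\'erard, Coupling from the past for exponentially ergodic
one-dimensional probabilistic cellular automata. arXiv:2106.07219
(2021).

\bibitem{BMM}
A. Bu\v{s}i\'c, J. Mairesse, I. Marcovici, Probabilistic cellular
automata, invariant measures, and perfect sampling. {\it Adv. Appl.
Prob.} {\bf 45}: 960--980 (2013).

\bibitem{CM}
J. Casse, J.-F. Marckert, Markovianity of the invariant distribution
of probabilistic cellular automata on the line. {\it Stoch. Proc.
Appl.} {\bf 125}: 3458--3483 (2015).

\bibitem{DP}
E. De Santis, M. Piccioni, Perfect simulation for unilateral fields.
arXiv:math/0402136 (2004).

\bibitem{FNW}
M. Fannes, B. Nachtergaele, R.F. Werner, Finitely correlated states
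on quantum spin chains. {\it Comm. Math. Phys.} {\bf 144}: 443--490
(1992).

\bibitem{GW}
R.F. Galbraith, D. Walley, Ergodic properties of a two-dimensional
binary process. {\it J. Appl. Prob.} {\bf 17}: 124--133 (1980).

\bibitem{Gi}
E.J. Gilbert, On the identifiability problem for functions of finite
Markov chains. {\it Ann. Math. Statist.} {\bf 30}: 688--697 (1959).

\bibitem{He}
A. Heller, On stochastic processes derived from Markov chains.
{\it Ann. Math. Statist.} {\bf 36}: 1286--1291 (1965).

\bibitem{HS}
Y. Hieida, T. Sasamoto, Construction of a matrix product stationary
state from solutions of finite size system. arXiv:cond-mat/0403235
(2004).

\bibitem{MM}
J. Mairesse, I. Marcovici, Probabilistic cellular automata and
random fields with i.i.d.\ directions. {\it Ann. Inst. H. Poincar\'e
Probab. Statist.} {\bf 50}: 455--475 (2014); arXiv:1207.5917.

\bibitem{Ma}
J.-F. Marckert, Directed animals, quadratic and rewriting systems.
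arXiv:1112.0910 (2011).

\bibitem{MST}
I. Marcovici, M. Sablik, S. Taati, Ergodicity of some classes of
cellular automata subject to noise. {\it Electron. J. Probab.}
{\bf 24} (2019); arXiv:1712.05500.

\bibitem{Pi}
D.K. Pickard, Unilateral Markov fields. {\it Adv. Appl. Prob.}
{\bf 12}: 655--671 (1980).

\end{thebibliography}
\end{document}
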